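# Optimizing Potts Energy in Few Rounds of Parallel Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds of independent max-flow computations are needed to approximate Potts energy with $k$ labels, $n$ pixels and nonnegative terms on an arbitrary graph. The expansion algorithm has factor 2 but is sequential. Hierarchical fusion solves $k-1$ max-flows in $\lceil\log_2 k\rceil$ rounds, but has factor $\Theta(\log k)$. We show that the advantages of the two can be combined. For every fixed $\varepsilon>0$, a randomized algorithm reaches expected factor $2+\varepsilon$ with $O(k)$ max-flows in $O(\log k)$ rounds. Under the Unique Games Conjecture, the constant 2 is optimal. More generally, $O(k)$ max-flows in $O(t+\log\log k)$ rounds give expected factor $O(1+(\log k)/t)$. Even a single round of $k$ parametric max-flows gives expected factor $O(\log k\log n)$. Finally, for polynomially bounded integer terms, factor $2+\varepsilon$ is achieved with high probability on a PRAM, with polylogarithmic depth and work nearly linear in $k$ times the size of the graph.

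## 1. Introduction

Potts energy, also known as uniform metric labeling, is a basic model for stereo, segmentation and other labeling problems. Both the expansion algorithm [4] and linear programming [13] approximate it within a factor of 2. Under the Unique Games Conjecture, no smaller constant is achievable for all $k$ in polynomial time [21].

Expansion is the usual choice in practice, and much effort has gone into making it faster, for example with dual variables [14] or partial optimality [11]. It remains sequential, since every move starts from the result of the previous one. The parallel scheme of [18] removes this dependence, but comes without an approximation bound.

Veksler [24] obtained a parallel graph-cut method with a guarantee by running hierarchical fusion [9, 15] on a balanced binary tree. It takes $k-1$ max-flows and $\lceil\log_2k\rceil$ rounds, and its factor is $O(\log k)$. This raises two questions. Must parallelism cost a factor that grows with $k$? Are logarithmically many rounds needed for a guarantee of this quality?

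We answer both questions negatively. In the table, $\varepsilon$ is fixed and our factors hold in expectation.

| Method | Factor | Max-flows | Rounds |
|---|---|---|---|
| Expansion [4] | $2$ | until convergence | $\ge k-1$ |
| Hierarchical fusion [24] | $\Theta(\log k)$ | $k-1$ | $\lceil\log_2k\rceil$ |
| Theorem 2 | $2+\varepsilon$ | $O(k)$ | $O(\log k)$ |
| Theorem 1 | $O(1+(\log k)/t)$ | $O(k)$ | $O(t+\log\log k)$ |
| Theorem 3(ii) | $O(\log^2k)$ | $O(k^2)$ | $2$ |
| Theorem 3(i) | $O(\log k\log n)$ | $k$ parametric | $1$ |

To our knowledge, no constant factor was previously known for a graph-cut algorithm with polylogarithmically many rounds. With $t=\log\log k$, Theorem 1 improves the factor of [24] asymptotically while using exponentially fewer rounds. The one-round algorithm is a form of cost-volume filtering [12]: it smooths the costs of each label separately and then decides pixel by pixel. Theorem 4 parallelizes the max-flows themselves, which gives polylogarithmic total depth for polynomially bounded integer terms.

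Our main tool merges many graph cuts at once. Each pixel is given a price, and each label independently selects its most profitable set of pixels. These sets may overlap heavily. We show that if they are laid over each other in random order, a pixel selected $N$ times pays its price only about $\ln N$ times. The algorithms differ in how they set the prices and control $N$.

## 2. Related Work

### 2.1. Potts Energy and Rounds of Cuts

Let $(P,E)$ be a graph with $n\ge2$ pixels and $m$ edges, and let $\mathcal L=\{1,\dots,k\}$. The energy of $x\in\mathcal L^P$ is

$$f(x)=\sum_{p\in P}f_p(x_p)+\sum_{\{p,q\}\in E}w_{pq}[x_p\ne x_q],$$

where all $f_p(\alpha)$ and $w_{pq}$ are finite and nonnegative. We fix a minimizer $x^*$ and put $P^\alpha=\{p:x^*_p=\alpha\}$.

For $u\in\mathbb R^P$ write $u(S)=\sum_{p\in S}u_p$. Let $w(S,T)$ be the weight of the edges between disjoint sets $S$ and $T$, and let $\partial(S)=w(S,P\setminus S)$. Let $H(N)=\sum_{i=1}^N1/i$, with $H(0)=0$.

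By a *cut* we mean the minimization of $u(S)+\partial(S)$ over $S\subseteq P$. This is one max-flow on the given graph. As $\partial$ is submodular, there is a smallest minimizer, and the max-flow finds it. A *round* is a batch of cuts whose inputs are all known before the batch starts. Between rounds, our algorithms only combine data at a pixel and its neighbors, using shared parameters and random bits.

### 2.2. Expansion and Hierarchical Fusion

A fusion move [18] lets every pixel choose between two given labelings. An expansion move is a fusion with a constant labeling. Hierarchical fusion, as used in [24], puts the constant labelings at the leaves of a binary tree and computes an optimal fusion at each internal node.

Any method that builds its output from constant labelings by fusions alone needs $k-1$ fusions and $\log_2k$ rounds to have a finite factor. Indeed, the only labeling of zero energy may use all $k$ labels. Also, the logarithmic factor of [24] cannot be removed by a better analysis or a better tree.

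**Proposition 1.** *For every binary label tree, hierarchical fusion has factor at least $\frac12\log_2k$ on some instance with two pixels.*

*Proof.* Take a leaf $\beta_0$ of depth $D\ge\log_2k$. Let $\beta_i$ be a label in the $i$-th sibling subtree on the way from $\beta_0$ to the root. Set $w_{pq}=1$, $f_p(\beta_i)=i/2$ and $f_q(\beta_i)=D-i$. All other labels cost $D+1$ at both pixels.

The $i$-th sibling subtree returns $(\beta_i,\beta_i)$. This labeling is better by at least $1/2$ than each of its other three fusions with $(\beta_{i-1},\beta_{i-1})$. So the output is $(\beta_D,\beta_D)$, with energy $D/2$, while $(\beta_0,\beta_D)$ has energy 1. ∎

### 2.3. Techniques We Build On

Bracht et al. [5] treat Potts energy as a covering problem and obtain a sequential greedy $O(\log n)$ approximation. Accepting all sets that meet a price threshold is standard for set cover [2, 7]. Using random samples to thin out competing candidates appears in [3, 16]. Random priorities and exponential clocks are used for rounding in [6, 13]. Monotonicity of minimizers in the prices is classical [10, 22]. Our initialization uses kings in tournaments [17] and the growing groups of Valiant's maximum-finding algorithm [23]. Section 5 uses fair cuts [1, 20].

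## 3. Parallel Optimization with $O(k)$ Cuts

### 3.1. Prices and Bids

We spread the energy of a labeling $z$ over the pixels by defining

$$d^z_p=f_p(z_p)+\tfrac12\sum_{q:\{p,q\}\in E}w_{pq}[z_p\ne z_q],\qquad c_z(S)=d^z(S)+\partial(S).$$

Then $d^z(P)=f(z)$, and $c_z$ is nonnegative and submodular. We identify a label $\alpha$ with its constant labeling, so $d^\alpha_p=f_p(\alpha)$. Our benchmark is

$$C^*=\sum_\alpha c_\alpha(P^\alpha)\le2f(x^*).$$

For a list $Z$ of labelings, put $C(Z)=\sum_\alpha\min_{z\in Z}c_z(P^\alpha)$. The list $Z_0$ of constant labelings has $C(Z_0)\le C^*$. A list with a single member $z$ has $f(z)\le C(\{z\})$.

We build new labelings by giving each pixel $p$ an *owner* $o(p)$ from some list and copying the owner's label. For the resulting labeling $x$ and every $A\subseteq P$,

$$d^x(A)\le\sum_{p\in A}d^{o(p)}_p+\sum_{\{p,q\}\in E,\ p,q\in A}w_{pq}[o(p)\ne o(q)]+\tfrac12\partial(A).\tag{1}$$

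This holds because an edge whose ends have the same owner is cut by $x$ only if the owner cuts it. With $A=P$, Eq. (1) bounds $f(x)$.

Given prices $\pi\in\mathbb R_{\ge0}^P$, the *bid* $S_z(\pi)$ is the smallest minimizer of $c_z(S)-\pi(S)$. Computing it takes one cut.

**Lemma 1.** *Let $S=S_z(\pi)$ and $T\subseteq P$.*

*(a) $\pi(T\setminus S)\le c_z(T)-c_z(T\cap S)\le c_z(T)$.*

*(b) $d^z(S\setminus T)+\partial(T\cup S)-\partial(T)\le\pi(S\setminus T)$.*

*(c) If $0\le\pi'\le\pi$, then $S_z(\pi')\subseteq S$.*

*Proof.* Comparing $S$ with $S\cup T$ gives $\pi(T\setminus S)\le c_z(S\cup T)-c_z(S)$. Submodularity then gives (a).

Comparing $S$ with $S\cap T$ gives $d^z(S\setminus T)+\partial(S)-\partial(S\cap T)\le\pi(S\setminus T)$. Submodularity then gives (b).

For (c), take $T=S_z(\pi')$. By (a), $c_z(T\cap S)-\pi'(T\cap S)\le c_z(T)-\pi'(T)$. Since $T$ is the smallest minimizer, $T\subseteq S$. ∎

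### 3.2. Merging Many Bids at Once

The next lemma allows a set $W$ of pixels to be excluded. We take $W=\emptyset$ until Sec. 4.

**Lemma 2.** *Let $S_1,\dots,S_b$ be the bids of $z^1,\dots,z^b$ at prices $\pi$, and let $W\subseteq P$. Order the bids uniformly at random. Let the owner of $p\notin W$ be the first bidder whose bid contains $p$, or "none" if there is no such bidder.*

*Let $\Gamma$ be the sum of $d_p^{o(p)}$ over the owned pixels, plus the weight of the edges that have both ends outside $W$ and different owners. If $p$ lies in $N_p$ bids, then*

$$\mathbb E\,\Gamma\le\sum_{p\notin W}\big(\pi_p+w(\{p\},W)\big)H(N_p).$$

*Proof.* Generate the order by independent exponential arrival times of rate 1. Let $V_\tau$ be the set of pixels outside $W$ that lie in a bid that has arrived by time $\tau$. Sum Lemma 1(b) over these arrivals, each time with $T$ equal to the union of $W$ and the earlier bids. Since

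$$\partial(W\cup V_\tau)-\partial(W)=w\big(V_\tau,P\setminus(W\cup V_\tau)\big)-w(V_\tau,W),$$

we obtain

$$\sum_{p\in V_\tau}d_p^{o(p)}+w\big(V_\tau,P\setminus(W\cup V_\tau)\big)\le\pi(V_\tau)+w(V_\tau,W).\tag{2}$$

We take expectations in Eq. (2) and integrate against $d\tau/(e^\tau-1)$. We have $\Pr[p\in V_\tau]=1-e^{-N_p\tau}$ and

$$\int_0^\infty\frac{1-e^{-N\tau}}{e^\tau-1}\,d\tau=\int_0^\infty\sum_{i=1}^Ne^{-i\tau}\,d\tau=H(N).$$

So the right side of Eq. (2) becomes the claimed bound. It remains to show that the left side becomes at least $\mathbb E\,\Gamma$.

The identity of the first of several independent exponential clocks is independent of the time at which it rings. A pixel with $N_p\ge1$ therefore contributes $H(N_p)\,\mathbb E\,d_p^{o(p)}\ge\mathbb E\,d_p^{o(p)}$.

Now consider an edge $\{p,q\}$ outside $W$, and let $N$ bids contain at least one of its ends. We may assume $N\ge1$. Exactly one end lies in $V_\tau$ with probability

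$$2(1-e^{-N\tau})-(1-e^{-N_p\tau})-(1-e^{-N_q\tau}).$$

Hence the edge contributes $w_{pq}$ times

$$2H(N)-H(N_p)-H(N_q)\ge\frac{(N-N_p)+(N-N_q)}{N}.$$

The right side is the probability that the first of these $N$ bids contains only one end. This is exactly the probability that the owners differ. ∎

### 3.3. Sweeps

A *sweep* starts from a labeling $x$ and prices each pixel at a fraction $\theta$ of its current energy. Every member of a list $Z$ then bids exactly once, in random batches of growing probability. A pixel has price zero once it has been claimed.

**Algorithm 1: SWEEP$(x,Z,\theta,B,r)$**

1. $\pi:=\theta d^x$ and $U:=\emptyset$
2. **for** $j=1,\dots,r$ **do**
3. &emsp;let $\pi^j$ equal $\pi$ outside $U$ and $0$ on $U$
4. &emsp;select each $z\in Z$ that has not yet bid, independently with probability $\rho_j=B^{j-r}$
5. &emsp;**in parallel**, compute $S_z(\pi^j)$ for the selected $z$
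6. &emsp;order these bids at random; each pixel outside $U$ that lies in one of them is owned by the first such bidder
7. &emsp;add these bids to $U$
8. **return** the labeling $x'$ that follows the owners on $U$ and equals $x$ elsewhere

Since $\rho_r=1$, a sweep takes exactly $|Z|$ cuts, in $r$ rounds.

**Lemma 3.** *Let $|Z|\le k$, $0<\theta\le1$, $B>1$ and $\nu=B+kB^{1-r}$. Then*

$$\mathbb E f(x')\le\theta(1+\ln\nu)f(x)+(1/\theta-1)\,C(Z).$$

*Proof.* Let $N_p$ be the number of bids containing $p$ in the round in which $p$ enters $U$. Put $N_p=0$ if it never enters. We first show that

$$\mathbb E\max(N_p,1)\le\nu.\tag{3}$$

If $p\notin U$ at the start of round $j$, let $M_j$ count the members $z$ that have not yet bid and have $p\in S_z(\pi^j)$. Otherwise let $M_j=0$. The value $M_j$ is determined before the selection in round $j$, so $\mathbb EN_p=\sum_j\rho_j\mathbb EM_j$.

Prices only decrease, so $M_{j+1}\le M_j$ by Lemma 1(c). Moreover, $M_{j+1}=0$ if any of the $M_j$ members is selected. Conditionally on the history before round $j<r$, this gives

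$$\rho_{j+1}\mathbb EM_{j+1}\le B\rho_jM_j(1-\rho_j)^{M_j}\le B\Pr[p\text{ enters }U\text{ in round }j].$$

The last step holds because $\rho_jM_j(1-\rho_j)^{M_j}$ is at most the probability that exactly one of the $M_j$ members is selected. Summing over $j$ gives $\mathbb EN_p\le k\rho_1+B\Pr[N_p>0]$. Adding $\Pr[N_p=0]$ proves Eq. (3).

Let $\Gamma_j$ be the quantity of Lemma 2 for the bids of round $j$, with $W=\emptyset$. Regard $x$ as the owner of the pixels outside the final set $U$. An edge whose ends have different final owners is counted in $\Gamma_j$ for the first round $j$ that claims one of its ends. By Eq. (1),

$$f(x')\le\sum_j\Gamma_j+d^x(P\setminus U).$$

Claimed pixels have price zero in all later rounds, so Lemma 2 gives $\mathbb E\sum_j\Gamma_j\le\sum_p\pi_p\,\mathbb EH(N_p)$. Since $d^x=\pi/\theta$, we get

$$\mathbb Ef(x')\le\sum_p\pi_p\,\mathbb EH\big(\max(N_p,1)\big)+(1/\theta-1)\,\mathbb E\,\pi(P\setminus U).$$

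The first term is at most $\theta(1+\ln\nu)f(x)$, by $H(N)\le1+\ln N$, Jensen's inequality and Eq. (3).

For the second term, note that every $z\in Z$ has made a bid contained in $U$, at prices that agree with $\pi$ outside $U$. Lemma 1(a) gives $\pi(P^\alpha\setminus U)\le c_z(P^\alpha)$ for all $z$ and $\alpha$. Therefore $\pi(P\setminus U)\le C(Z)$. ∎

### 3.4. Shortening the List

With the best choice of $\theta$, a sweep roughly takes the square root of the approximation factor. To exploit this, we need a starting point whose factor does not depend on $n$. We also need short lists, so that most sweeps are cheap. One operation provides both.

A *tournament* on $z^1,\dots,z^b$ is one round of $\binom b2$ cuts. Write $d^i$ and $c_i$ for $d^{z^i}$ and $c_{z^i}$. For $i<j$, let $S_{ij}$ minimize $d^i(S)+d^j(P\setminus S)+\partial(S)$. Put $S_{ji}=P\setminus S_{ij}$ and $S_{ii}=P$.

We say that $i$ *beats* $j$ at $p$ if $p\in S_{ij}$. An index $i$ is a *king* at $p$ if, for every $j$, it beats some index that beats $j$. Any index with the most wins is a king [17]. The tournament outputs the labeling in which each pixel is owned by its smallest king. For $b=2$ this is a fusion.

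**Lemma 4.** *The output $x$ of a tournament on $b\ge2$ labelings satisfies $c_x(A)\le b^{11}c_j(A)$ for all $j$ and all $A\subseteq P$. For $b=2$ it satisfies $c_x(A)\le4c_j(A)$.*

*Proof.* We first show that, for all $i$, $j$ and $A$,

$$c_i(A\cap S_{ij})\le2c_j(A).\tag{4}$$

This is clear for $i=j$. Otherwise, comparing $S=S_{ij}$ with $S\setminus A$ gives

$$d^i(S\cap A)+\partial(S)\le d^j(S\cap A)+\partial(S\setminus A).$$

Adding $\partial(S\cap A)+\partial(S\setminus A)\le\partial(S)+2\partial(A)$ proves Eq. (4).

For $b=2$ and $i\ne j$, Eqs. (1) and (4) give

$$c_x(A)\le d^j(A)+c_i(A\cap S_{ij})+\tfrac32\partial(A)\le4c_j(A).$$

For general $b$, fix $A$ and $i_0=j$. Let $A(i_1,\dots,i_s)$ consist of the pixels of $A$ at which $i_a$ beats $i_{a-1}$ for all $1\le a\le s$. By Eq. (4),

$$c_{i_s}\big(A(i_1,\dots,i_s)\big)\le2^sc_j(A).$$

A pixel of $A$ owned by $i$ lies in some $A(l,i)$. Hence $\sum_{p\in A}d_p^{o(p)}\le4b^2c_j(A)$.

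Call an edge *marked* if it has exactly one end in some set $A(i_1,\dots,i_5)$. Repeating the last index shows that this covers shorter sequences too. The marked edges have total weight at most $32b^5c_j(A)$.

We claim that the ends of an unmarked edge $\{p,q\}\subseteq A$ have the same kings. Let $i$ be a king at $p$. Then $p\in A(l,i)$ for some $l$, so $q\in A(l,i)$. Take any index $i'$. If $i$ beats $i'$ at $q$, the king condition for $i'$ holds at $q$. Otherwise $q\in A(l,i,i')$, and so $p\in A(l,i,i')$. At $p$, the index $i$ beats some $l'$ that beats $i'$. Thus $p\in A(l,i,i',l',i)$, and $q$ lies in this set too. So at $q$ as well, $i$ beats $l'$ and $l'$ beats $i'$. This proves the claim.

Eq. (1) now gives $c_x(A)\le(4b^2+32b^5+\frac32)\,c_j(A)\le b^{11}c_j(A)$. ∎

Let $\mathrm{MERGE}(Z,b)$ split $Z$ into groups of size $b$ and replace each group by the output of its tournament. This takes one round. It multiplies $C(Z)$ by at most $b^{11}$, and by at most 4 if $b=2$. A list with one member is left unchanged.

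### 3.5. Our Algorithm and Its Optimality Bound

For the rest of Sec. 3, assume that $k\ge4$ is a power of two. This can be arranged by repeating members of $Z_0$, which at most doubles $k$ for $k\ge2$. For an integer $t\ge1$, put

$$\Lambda=2+\frac{\ln k}{t},\qquad h=\lceil\log_2(11\log_2k)\rceil,\qquad g_\ell=2^{2^\ell}.$$

The algorithm climbs $h$ levels of a binary hierarchy. It then descends, with one sweep per level.

**Algorithm 2: HIERARCHICAL SWEEPS$(t)$**

1. $Z:=Z_0$
2. **while** $|Z|>1$ **do**
3. &emsp;$a:=\log_2(k/|Z|)$ and $Z:=\mathrm{MERGE}\big(Z,\min(2^{\lfloor a/3\rfloor+1},|Z|)\big)$
4. let $x^h$ be the member of $Z$
5. **for** $\ell=1,\dots,h-1$ **do** $Z_\ell:=\mathrm{MERGE}(Z_{\ell-1},2)$
6. **for** $\ell=h-1,\dots,0$ **do**
7. &emsp;$r_\ell:=\lceil t/2^\ell\rceil$ and $\theta_\ell:=1/(16\cdot2^\ell g_\ell\Lambda)$
8. &emsp;$x^\ell:=\mathrm{SWEEP}(x^{\ell+1},Z_\ell,\theta_\ell,k^{1/r_\ell},r_\ell)$
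9. **return** $x^0$

**Theorem 1.** *Alg. 2 solves $O(k)$ cuts in $2t+O(\log\log k)$ rounds, and*

$$\mathbb Ef(x^0)\le64\Lambda C^*\le128\Big(2+\frac{\ln k}{t}\Big)f(x^*).$$

*Proof.* Each execution of line 3, except possibly the last, replaces $a$ by an integer larger than $4a/3$. So the loop takes $O(\log\log k)$ rounds. The execution with value $a$ uses at most $k2^{-2a/3}$ cuts, for a total below $3k$. Line 5 takes fewer than $k$ cuts and fewer than $h$ rounds. The sweeps take $\sum_\ell|Z_\ell|\le2k+h$ cuts and $\sum_\ell r_\ell\le2t+h$ rounds.

We prove by downward induction that

$$\mathbb Ef(x^\ell)\le32\cdot8^\ell g_\ell\Lambda C^*.\tag{5}$$

The group sizes in line 3 multiply to $k$. By Lemma 4, $f(x^h)\le k^{11}C^*\le g_hC^*$, so Eq. (5) holds for $\ell=h$.

At level $\ell<h$, Lemma 4 gives $C(Z_\ell)\le4^\ell C^*$. The sweep has $\nu=2k^{1/r_\ell}$, so $1+\ln\nu\le2^\ell\Lambda$. Using Lemma 3 and $g_{\ell+1}=g_\ell^2$,

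$$\mathbb Ef(x^\ell)\le\theta_\ell2^\ell\Lambda\cdot32\cdot8^{\ell+1}g_\ell^2\Lambda C^*+\frac{4^\ell C^*}{\theta_\ell}.$$

Each of the two terms equals $16\cdot8^\ell g_\ell\Lambda C^*$. This proves Eq. (5), and the case $\ell=0$ is the theorem. ∎

Apart from the cuts and the coin tosses, the algorithm does $O(k(n+m))$ work. In particular, finding kings takes $O(b^3)$ operations per pixel and group, which sums to $O(k)$ per pixel.

### 3.6. Iterating to Factor $2+\varepsilon$

Once the factor is constant, we continue with prices close to the current energy and with slowly growing batches.

**Theorem 2.** *For $0<\varepsilon\le1$, a labeling $x$ with $\mathbb Ef(x)\le(2+\varepsilon)f(x^*)$ can be found with $O(k\varepsilon^{-1}\log(2/\varepsilon))$ cuts in $O(\varepsilon^{-3}\log(2/\varepsilon)\log(k/\varepsilon))$ rounds. For fixed $\varepsilon$, this is $O(k)$ cuts in $O(\log k)$ rounds.*

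*Proof.* Alg. 2 with $t=\log_2k$ gives expected energy $F_0\le192\,C^*$. Let $\eta=\varepsilon/6$. We run repeated sweeps over $Z_0$ with

$$\theta=\frac1{1+\eta},\qquad B=1+\frac{\eta^2}8,\qquad r=1+\Big\lceil\log_B\frac{8k}{\eta^2}\Big\rceil.\tag{6}$$

Then $r=O(\eta^{-2}\log(k/\eta))$ and $1+\ln\nu\le\nu\le1+\eta^2/4$. By Lemma 3, the expected energy $F_s$ after $s$ sweeps satisfies

$$F_{s+1}\le\frac{1+\eta^2/2}{1+\eta}F_s+\eta C^*.\tag{7}$$

The coefficient of $F_s$ is $1-\gamma$, where $\gamma=\eta(1-\eta/2)/(1+\eta)$. For $\eta\le1/2$ we have $\gamma\ge\eta/2$ and $\eta/\gamma\le1+2\eta$. Therefore

$$F_s\le(1-\eta/2)^sF_0+(1+2\eta)C^*.\tag{8}$$

After $O(\eta^{-1}\log(1/\eta))$ sweeps, this is at most $(1+3\eta)C^*\le(2+\varepsilon)f(x^*)$. ∎

## 4. A Constant Number of Rounds

Instead of adjusting the prices from round to round, we can try many price levels at once. Let $\mu\in\mathbb R_{\ge0}^P$, $\lambda_0>0$ and $\lambda_i=2^i\lambda_0$.

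**Algorithm 3: ONE ROUND$(x,\mu,\lambda_0,J)$**

1. **in parallel**, compute $S_\alpha(\lambda_i\mu)$ for all $\alpha\in\mathcal L$ and $0\le i\le J$
2. draw one uniformly random order of the labels
3. **for each** pixel $p$ **do**
4. &emsp;find the least $i$ such that $p$ lies in some $S_\alpha(\lambda_i\mu)$
5. &emsp;let $x'_p$ be the first such $\alpha$ in the order, or $x_p$ if there is no such $i$
6. **return** $x'$

For each label, the cuts in line 1 form one parametric max-flow [10]. When $\mu\equiv1$, the bid at price $\lambda$ is the level set $\{p:u^\alpha_p<\lambda\}$ of the total variation filter [8]

$$u^\alpha=\arg\min_u\ \tfrac12\sum_p\big(u_p-f_p(\alpha)\big)^2+\sum_{\{p,q\}\in E}w_{pq}|u_p-u_q|.$$

In that case Alg. 3 filters the costs of each label, rounds them to a geometric scale, and takes the best label at each pixel. Ties are broken by a common random order.

**Theorem 3.** *(i) One round of $k$ parametric max-flows gives $\mathbb Ef(x')\le2H(k)(3\log_2n+8)f(x^*)$.*

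*(ii) With $O(k^2)$ cuts, two rounds give expected factor $O(\log^2k)$, and three rounds give expected factor $O(\log k\log\log k)$.*

*Proof.* Let $U_i=\bigcup_\alpha S_\alpha(\lambda_i\mu)$, with $U_{-1}=\emptyset$ and $U_{J+1}=P$. These sets are nested by Lemma 1(c). Define the layers $L_i=U_i\setminus U_{i-1}$, and let $Y_i=\sum_{j\le i}\lambda_j\mu(L_j)$.

For $i\le J$, repeated use of Lemma 1(b) gives $\partial(U_i)\le\partial(U_{i-1})+\lambda_i\mu(L_i)$. Hence $\partial(U_i)\le Y_i$. Apply Lemma 2 to the bids at prices $\lambda_i\mu$ with $W=U_{i-1}$. The resulting quantity $\Gamma_i$ is zero if $L_i$ is empty, and in general

$$\mathbb E\,\Gamma_i\le H(k)\big(\lambda_i\mu(L_i)+\partial(U_{i-1})\big)\le H(k)Y_i.$$

An edge with different owners is counted in $\Gamma_i$ for the first layer that it meets. So Eq. (1) gives

$$\mathbb Ef(x')\le H(k)\sum_{i\le J:\ L_i\ne\emptyset}Y_i+d^x(L_{J+1}).\tag{9}$$

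Next fix $\alpha$, and write $S_i=S_\alpha(\lambda_i\mu)$ and $S_{J+1}=P$. Apply Lemma 1(a) to $S_i$ with $T=P^\alpha\cap S_{i+1}$, and sum over $i$. The right sides telescope, giving

$$\sum_{i=0}^J\lambda_i\,\mu\big(P^\alpha\cap(S_{i+1}\setminus S_i)\big)\le c_\alpha(P^\alpha).$$

A pixel of $L_j$ with $j\ge1$ lies in $S_{i+1}\setminus S_i$ for some $i\ge j-1$. Summing over $\alpha$, we get

$$\sum_{j=1}^{J+1}\lambda_{j-1}\mu(L_j)\le C^*,\qquad\text{and hence}\qquad Y_i\le\lambda_0\mu(P)+2C^*.\tag{10}$$

(i) Take $\mu\equiv1$. Choose $\lambda_0$ so that $n\lambda_0$ is smaller than every positive unary term and edge weight. Choose $J$ so that $\lambda_J>f_p(1)+\partial(\{p\})$ for all $p$. By Lemma 1(a), $U_J=P$, so $x$ plays no role.

If $C^*=0$, then $L_0=P$ by Eq. (10). Each bid $S$ at price $\lambda_0$ has $c_\alpha(S)\le n\lambda_0$, and therefore $c_\alpha(S)=0$. It follows that $f(x')=0$.

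Otherwise $n\lambda_0\le C^*$, so $Y_i\le\min(n\lambda_i,3C^*)$. The layers with $\lambda_i\le C^*/n$ contribute at most $2C^*$ to the sum in Eq. (9). By Eq. (10), every nonempty layer has $\lambda_i\le2C^*$, so at most $\log_2n+2$ other layers contribute. Thus $\mathbb Ef(x')\le H(k)(3\log_2n+8)C^*$.

(ii) Suppose that $\mathbb Ef(x)\le RC^*$ for a known $R\ge2$. Take $\mu=d^x$, $J=\lceil\log_2R\rceil$ and $\lambda_0=2^{-J}$. Eq. (10) gives $\mathbb EY_i\le3C^*$ and $d^x(L_{J+1})\le C^*$. By Eq. (9),

$$\mathbb Ef(x')\le\big(3H(k)(J+1)+1\big)C^*.$$

So one round of $O(k\log R)$ cuts replaces $R$ by $O(\log k\log R)$. Let the first round be a single tournament on $Z_0$, which gives $R=k^{11}$ by Lemma 4. Applying the step above once or twice proves the claim. ∎

## 5. Polylogarithmic Depth

So far each max-flow has counted as one step. We now replace exact cuts by approximate ones that can themselves be computed efficiently in parallel.

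An $s$–$t$ cut in an undirected network is *$\kappa$-fair* if some feasible flow uses at least a $1/\kappa$ fraction of the capacity of every cut edge, in the direction from the source side to the sink side [20]. We use the following result.

**Fact** ([1], building on [20]; see also [19]). *In an undirected network of size $M$ with polynomially bounded integer capacities, a $(1+\delta)$-fair cut can be computed with high probability on a PRAM, with work $M\cdot\mathrm{poly}(\log M,1/\delta)$ and depth $\mathrm{poly}(\log M,1/\delta)$.*

Fair cuts need not be monotone in the prices, so we enforce monotonicity directly.

**Theorem 4.** *Fix $0<\varepsilon\le1$. Suppose that all $f_p(\alpha)$ and $w_{pq}$ are nonnegative integers bounded by a polynomial in $nk$. A randomized PRAM algorithm finds, with high probability, a labeling of energy at most $(2+\varepsilon)f(x^*)$, with work $k(n+m)\,\mathrm{polylog}(nk)$ and depth $\mathrm{polylog}(nk)$.*

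*Proof.* Let $\eta=1/\lceil8/\varepsilon\rceil$ and use the parameters of Eq. (6). Put $\kappa=1+\eta^2/(16r)$, so that $\kappa^r\le1+\eta^2/8$.

*The modified sweep.* We sweep over $Z_0$. Each label $\alpha$ maintains sets $P=S^0\supseteq S^1\supseteq\cdots$. At the start of round $j$, every label that has not yet bid builds a network on the pixel graph. It joins each pixel $p$ to the source with capacity $\pi^j_p$ and to the sink with capacity $f_p(\alpha)$, and it contracts $P\setminus S^{j-1}$ into the sink. The set $S^j$ consists of the pixels on the source side of a $\kappa$-fair cut. The selection is made after that, and each selected label bids its set $S^j$.

The proof of Eq. (3) only used that the candidate sets shrink and are determined before the selection. So Eq. (3) still holds.

*The cost of a bid.* Suppose $\alpha$ bids in round $J$. At least $c_\alpha(S^J)/\kappa$ flow leaves $S^J$ through cut edges, and at most $\pi^J(S^J)$ enters it from the source. Hence

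$$c_\alpha(S^J)\le\kappa\,\pi^J(S^J).\tag{11}$$

*The unclaimed pixels.* For $j\le J$, let $T_j=P^\alpha\cap(S^{j-1}\setminus S^j)$. In round $j$, all edges into $T_j$ from the source or from $S^j$ are cut edges. Flow conservation on $T_j$ gives

$$\pi^j(T_j)+w(T_j,S^j)\le\kappa\Big(d^\alpha(T_j)+w\big(T_j,P\setminus(T_j\cup S^j)\big)\Big).$$

Multiply this by $\kappa^{J-j}$ and sum over $j$. An edge on the right either leaves $P^\alpha$ or joins $T_j$ to some $T_i$ with $i<j$. An edge of the first kind appears only once on the right. An edge of the second kind has coefficient $\kappa^{J-j+1}$ on the right and coefficient $\kappa^{J-i}\ge\kappa^{J-j+1}$ on the left, so it can be dropped from both sides. Hence $\sum_j\pi^j(T_j)\le\kappa^rc_\alpha(P^\alpha)$.

Each pixel of $P^\alpha\setminus U$ lies in some $T_j$ and keeps its original price throughout. Summing over $\alpha$,

$$\pi(P\setminus U)\le\kappa^rC^*.\tag{12}$$

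*Convergence.* Every edge with different owners lies on the boundary of some bid. By Eqs. (1) and (11),

$$f(x')\le\kappa\sum_p\pi_pN_p+(1+\eta)\pi(P\setminus U)\le\kappa\sum_p\pi_p\max(N_p,1)+\eta\,\pi(P\setminus U).$$

Eqs. (3) and (12) now give $\mathbb Ef(x')\le\kappa\nu\theta f(x)+\eta\kappa^rC^*$. Since $\kappa\nu\le1+\eta^2/2$, Eqs. (7) and (8) hold with $\kappa^rC^*$ in place of $C^*$.

Every starting labeling has polynomially bounded energy. After $O(\log(nk))$ sweeps, the expected energy is therefore at most

$$(1+3\eta)C^*+\eta\le(2+6\eta)f(x^*)+\eta.$$

Energies are integers. By Markov's inequality, the output has energy at most $(2+8\eta)f(x^*)$ with probability $\Omega(\eta)$, both when $f(x^*)=0$ and when $f(x^*)\ge1$. We run $O(\log(nk))$ independent copies and keep the best.

*Work and depth.* In each round, we combine the networks of all labels by identifying their sources and their sinks, and pad the result to at least $nk$ nodes. A fair cut of this network restricts to a fair cut of each part. The network has size $O(k(n+m))$. Its capacities are polynomially bounded integers after scaling by $2(1+1/\eta)$.

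In total there are $\mathrm{polylog}(nk)$ calls to the Fact, each with $1/\delta=O(\log k)$. All of them succeed with high probability. The remaining steps are sums and minima over labels or neighbors. ∎

## 6. Conclusions

Parallel graph cuts can come arbitrarily close to the guarantee of expansion, in expectation, with the same order of max-flows and rounds as hierarchical fusion. With fewer rounds the guarantee degrades gradually, and a polylogarithmic factor remains even after one round.

Our results are worst-case bounds. The constants are not optimized, and we have not evaluated the algorithms experimentally. We also do not prove that the trade-off in Theorem 1 is optimal. In particular, we do not know whether $o(\log k)$ rounds can give a constant factor. Extending the results to general metric pairwise terms is another natural direction.

## References

[1] A. Agarwal, S. Khanna, H. Li, P. Patil, C. Wang, N. White, and P. Zhong. Parallel approximate maximum flows in near-linear work and polylogarithmic depth. In *SODA*, 2024.

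[2] B. Berger, J. Rompel, and P. W. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. *JCSS*, 1994.

[3] G. E. Blelloch, J. T. Fineman, and J. Shun. Greedy sequential maximal independent set and matching are parallel on average. In *SPAA*, 2012.

[4] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *TPAMI*, 2001.

[5] E. C. Bracht, L. A. A. Meira, and F. K. Miyazawa. A greedy approximation algorithm for the uniform metric labeling problem analyzed by a primal-dual technique. *ACM Journal of Experimental Algorithmics*, 2005.

[6] N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *STOC*, 2013.

[7] A. Chakrabarti and A. Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. In *SODA*, 2016.

[8] A. Chambolle. Total variation minimization and a class of binary MRF models. In *EMMCVPR*, 2005.

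[9] A. Delong, L. Gorelick, O. Veksler, and Y. Boykov. Minimizing energies with hierarchical costs. *IJCV*, 2012.

[10] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 1989.

[11] I. Gridchyn and V. Kolmogorov. Potts model, parametric maxflow and k-submodular functions. In *ICCV*, 2013.

[12] A. Hosni, C. Rhemann, M. Bleyer, C. Rother, and M. Gelautz. Fast cost-volume filtering for visual correspondence and beyond. *TPAMI*, 2013.

[13] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *JACM*, 2002.

[14] N. Komodakis, G. Tziritas, and N. Paragios. Fast, approximately optimal solutions for single and dynamic MRFs. In *CVPR*, 2007.

[15] M. P. Kumar and D. Koller. MAP estimation of semi-metric MRFs via hierarchical graph cuts. In *UAI*, 2009.

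[16] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. In *SPAA*, 2013.

[17] H. G. Landau. On dominance relations and the structure of animal societies III. *Bulletin of Mathematical Biophysics*, 1953.

[18] V. Lempitsky, C. Rother, S. Roth, and A. Blake. Fusion moves for Markov random field optimization. *TPAMI*, 2010.

[19] J. Li and O. Li. A simple and fast algorithm for fair cuts. arXiv:2411.19098, 2024.

[20] J. Li, D. Nanongkai, D. Panigrahi, and T. Saranurak. Near-linear time approximations for cut problems via fair cuts. In *SODA*, 2023.

[21] R. Manokaran, J. Naor, P. Raghavendra, and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In *STOC*, 2008.

[22] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

[23] L. G. Valiant. Parallelism in comparison problems. *SIAM Journal on Computing*, 1975.

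[24] O. Veksler. Efficient parallel optimization for Potts energy with hierarchical fusion. In *CVPR*, 2015.
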